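# The Largest Zonotope in Linear Dimensionality Reduction: Sharp Constants and Hadamard Subspaces

Claude

*Autonomous unpublished manuscript*

*Abstract*—An orthogonal reduction from $D$ to $d$ dimensions maps the unit cube to a zonotope. Varshney and Willsky control the complexity of dimensionality-reduced classifiers through the Chakerian–Filliman bound on its content. We study how far that bound can be improved. As $d$ and $D-d$ grow, the ratio of the largest content to the mean content has limit superior exactly $2e^{1/4}/\sqrt3$, and it converges to this value whenever $d/D\to1/2$. If $d/D$ is asymptotically at most $3/8$, the upper bound falls to $e^{3/8}$. This value is attained when $d/D\to1/3$, and when $d/D\to0$ with $D\le d^{3/2}$. The asymptotically optimal half-dimensional reductions are built from Hadamard matrices, and they beat all equiangular tight frames in large dimensions. The main tool is a spectral formula for intrinsic volumes of the zonotope, valid when the projection matrix is entrywise close to a multiple of the identity.

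*Index Terms*—Equiangular tight frames, Hadamard matrices, linear dimensionality reduction, Stiefel manifold, zonotopes.

## I. INTRODUCTION

A classifier that reduces a measurement $\mathbf x\in[0,1]^D$ by a matrix $\mathbf A\in\mathbb R^{D\times d}$ with orthonormal columns makes its decision on the zonotope $Z=\mathbf A^T[0,1]^D$. A larger zonotope supports more decision functions. Varshney and Willsky [1] therefore estimate entropy and Rademacher complexity, for single classifiers and for sensor networks, through the content (volume) of $Z$.

Let $V(D,d)$ be the largest possible content, and let $\omega_d$ be the content of the unit ball. Their estimate [1, eq. (11)], taken from [2], is
$$V(D,d)\le B(D,d):=\omega_d\left(\frac{\omega_{d-1}}{\omega_d}\sqrt{\frac Dd}\right)^d. \tag{1}$$
No replacement for (1) can be smaller than the mean content over a uniformly random $\mathbf A$. By Kubota's formula, that mean is $\bar V(D,d)=\omega_d\omega_{D-d}/\omega_D$. In this paper, we find sharp constants relating the maximum to the mean. Both are unchanged by $d\mapsto D-d$, so we take $d\le D/2$.

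**Theorem 1.** *Let $d\to\infty$ with $D\ge2d$, and put $R=V(D,d)/\bar V(D,d)$.*

*(a) Always $\limsup R\le \frac{2}{\sqrt3}e^{1/4}=1.4826\ldots$ If $d/D\to1/2$, then $R$ converges to this value. In particular,*
$$V(2d,d)\sim e^{1/4}\sqrt{\frac{8}{3\pi d}}\;2^d. \tag{2}$$

*(b) If $\limsup d/D\le3/8$, then $\limsup R\le e^{3/8}=1.4549\ldots$ Moreover, $R\to e^{3/8}$ if $d/D\to1/3$, or if $d/D\to0$ and $D\le d^{3/2}$.*

*(c) If the rows of $\mathbf A$ form an equiangular tight frame, then the content of $Z$ is at most $(e^{3/8}+o(1))\bar V(D,d)$. Hence no such frame is a maximizer when $D=2d$ and $d$ is large.*

In (c), the rows have equal lengths, and all pairs of distinct rows have the same absolute inner product.

### A. Relationship to Prior Work

Chakerian and Filliman [2] proved (1) and $V\le\binom Dd^{1/2}$. The first bound is asymptotically tight for fixed $d$. Maximizers are known for $d\in\{1,2,D-2,D-1\}$ and for $(D,d)=(6,3)$ [2], [3]. Ivanov [4] gave necessary conditions for a maximizer; see also the survey [5] and the recent treatment of the planar case in [6]. Joós and Lángi [7] solve related isoperimetric problems with $d$ or $d+1$ generators and give estimates for very many generators. At $D=2d$, the upper bounds in this literature exceed the mean by a factor of order at least $d^{1/4}$.

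Cahill and Casazza [8] study the sum of the volumes spanned by all $t$-subsets of a Parseval frame. They prove that equiangular tight frames maximize it for $t=2$. Theorem 1(c) shows that this does not extend to $t=d$.

We use the sequential sampling of determinantal processes [9], Welch's inequality [10], and the differential equation method [11]. Our spectral formula resembles McCullagh's approximation to permanents [12], and part of it is the Bhattacharyya coefficient of two Gaussian laws. The examples use Paley's Hadamard matrices [13], Steiner frames [14], and a variant of the construction of Wocjan and Beth [15].

### B. Organization of Paper

Section II sets up a recursion for the content and proves a bound for small $d/D$. Section III derives the spectral formula. Section IV proves Theorem 1 and returns to the setting of [1]. Section V concludes.

## II. ZONOTOPE CONTENT BY SEQUENTIAL PROJECTION

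In this section, we project out the generators of the zonotope one at a time. Logarithms are natural, and $\tilde O$ hides powers of $\log k$. The constants $c,C$ in this section are absolute.

### A. Formulation

Let $P=\mathbf A\mathbf A^T$ be an $N\times N$ projection of rank $k$, and put $\alpha=k/N$. The $t$th intrinsic volume of $Z$ is $\sum_{|S|=t}\sqrt{\det P_S}$ [7], and $t=k$ gives the content. Define
$$f_t(P)=\binom Nt^{-1/2}\binom kt^{-1/2}\sum_{|S|=t}\sqrt{\det P_S},\qquad f=f_k.$$
The numbers $\det P_S$ form a probability law on $k$-sets, and $f\le1$ is its Bhattacharyya coefficient with the uniform law. Also, $f(P)=f(I-P)$ [16].

Let $F(N,k)$ and $\bar F(N,k)$ be the maximum and the mean of $f$. As $k,N-k\to\infty$, Stirling's formula gives
$$\bar F(N,k)\sim\left(\frac{2}{\pi k(1-\alpha)}\right)^{1/4},\qquad B(N,k)\sim e^{1/4}\left(\frac2{\pi k}\right)^{1/4}\sqrt{\frac{N^k}{k!}}. \tag{3}$$
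Following $\mathbf A$ by a uniformly random reduction from $k$ to $t$ dimensions, and taking the mean, gives
$$F(N,t)\ge f_t(P)\,\bar F(k,t). \tag{4}$$

The *contraction* $P/l$ has entries $P_{ij}-P_{il}P_{jl}/P_{ll}$ for $i,j\ne l$. It is a projection of rank $k-1$. Put
$$p_l=P_{ll}/k,\qquad b=\sum_l\sqrt{p_l/N}\le1,\qquad q_l=b^{-1}\sqrt{p_l/N}.$$
Schur's determinant formula gives
$$f_t(P)=\sum_l\sqrt{p_l/N}\,f_{t-1}(P/l). \tag{5}$$
Thus $F(N,k)\le F(N-1,k-1)$. By complementation, $F(N,k)$ is nonincreasing in $N$.

Let $\mu$, $U$ and $Q$ be the laws of a path of contractions whose successive indices are drawn from $p$, uniformly, and from $q$, respectively. Iterating (5) assigns each path the *weight*
$$\sqrt{\mu U}=Q\prod b. \tag{6}$$
Paths of length $t$ have total weight $f_t(P)$, and $f(P)$ is the weighted sum of $f$ at their endpoints. By Cauchy–Schwarz, a prefix-free family of paths of $\mu$-probability $x$ has weight at most $\sqrt x$.

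Finally, Urysohn's inequality [17] says that a ball maximizes volume for a given first intrinsic volume. Here that intrinsic volume is $b\sqrt{Nk}$, so
$$f(P)\le b^kB(N,k)\binom Nk^{-1/2}. \tag{7}$$

### B. A Bound for Small Dimension Ratios

Let $u_i$ be the direction of row $i$ of $\mathbf A$, chosen arbitrarily for a zero row, and let $c_{ij}=\langle u_i,u_j\rangle$. Then $\sum_ip_iu_iu_i^T=I/k$. Put $z_{ij}=\sqrt k\,c_{ij}$ for $i\ne j$, and $z_{ii}=0$.

Take $k$ large and $\alpha\le1/2$, and set
$$L=\log^2k,\qquad K=L^2,\qquad \varepsilon=\alpha+1/L.$$
Define $g$ by $g(0)=g'(0)=0$ and $g''(z)=12\min(z^2,L^2)$. We use two truncated fourth moments,
$$y_i=\sum_jp_jg(z_{ij}),\qquad Y_i=\sum_jp_jz_{ij}^2\min(z_{ij}^2,K^2),$$
with $p$-averages $y$ and $Y$. Note that $y_i\le\min(Y_i,6L^2)$ and $Y_i\le K^2$.

**Proposition 1.** *As $k\to\infty$, uniformly over projections with $\alpha\le c$,*
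$$f(P)/\bar F(N,k)\le b^k\exp\left(\tfrac14+\tfrac1{16}(3-y)_++C\alpha\right)+o(1).$$

The proof follows the row lengths and the angles separately.

**Lemma 1.** *For any real numbers $X_l$,*
$$\mathbb E_q\left[\left(\frac{b(P/l)}b\right)^{k-1}e^{X_l}\right]\le e^{C/k^2}\left(\mathbb E_q\exp4\left[X_l+\frac1{8k}-\frac{k-1}8\sum_{i\ne l}q_ic_{il}^4\right]\right)^{1/4}.$$

*Proof:* We have $b(P/l)/b=s^{-1}\sum_iq_i\sqrt{1-c_{il}^2}$, where
$$s=\sqrt{(1-1/k)(1-1/N)}\ge1-\frac1{2k}-\frac1{2N}-\frac1{8k^2}-\frac C{k^3}.$$
Put $\Sigma=\sum_iq_iu_iu_i^T$ and $\kappa=(k-1)/s\in[k-1,k]$. Use $\sqrt{1-c^2}\le1-c^2/2-c^4/8$ for $i\ne l$, the exact value zero for $i=l$, and $\log x\le x-1$. Then $(k-1)\log(b(P/l)/b)$ is at most
$$\frac\kappa{2k}(1-ku_l^T\Sigma u_l)+\frac\kappa{2N}(1-Nq_l)+\frac1{8k}-\frac{k-1}8\sum_{i\ne l}q_ic_{il}^4+\frac C{k^2}.$$
Jensen's inequality and $xe^{1-x}\le1$ give
$$\mathbb E_qe^{1-ku_l^T\Sigma u_l}\le\operatorname{tr}\Sigma e^{I-k\Sigma}\le1,\qquad \mathbb E_qe^{1-Nq_l}\le1.$$
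Since $\kappa/(2k)+\kappa/(2N)+1/4\le1$, Hölder's inequality finishes the proof. ∎

**Lemma 2.** *Suppose $p\{i:P_{ii}>2\alpha\}\le k^{-1/2}$. Then $y(P/l)\ge y+R_l$, where*
$$\max|R_l|=\tilde O(k^{-1/2}),\qquad \mathbb E_pR_l^2=\tilde O(k^{-2}),\qquad k\,\mathbb E_pR_l\ge6-2y-C\varepsilon(1+Y).$$

*Proof:* The threshold $L/\sqrt k$ on cosines increases when $k$ decreases. Hence
$$y(P/l)\ge\sum_{i\ne j}p_ip_j\,s^2g(x/s),\qquad s^2=(1-c_{il}^2)(1-c_{jl}^2),\quad x=z_{ij}-\sqrt k\,c_{il}c_{jl}.$$
If $s=0$, then $x=0$ and the term is zero. Since $g(z)/z^2$ increases with $|z|$ and $g$ is convex,
$$s^2g(x/s)\ge g(x)\ge g(z_{ij})-\sqrt k\,g'(z_{ij})c_{il}c_{jl}. \tag{8}$$
Call $(i,j,l)$ *tame* if the indices are distinct and all three values $|z|$ are at most $K$. For a tame triple, Taylor expansion shows that the left side of (8) exceeds the right side by
$$\frac1k\left[\tilde g(z_{ij})(z_{il}^2+z_{jl}^2)+\tfrac12g''(z_{ij})z_{il}^2z_{jl}^2\right]+\tilde O(k^{-3/2}), \tag{9}$$
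where $\tilde g=zg'/2-g\in[0,g]$. Let $R_l$ be the weighted sum of the linear terms in (8) and the terms (9).

The terms (9) contribute $\tilde O(1/k)$. The linear part is $-\sqrt k\,u_l^TGu_l$, with $G=\sum p_ip_jg'(z_{ij})u_iu_j^T$. Bessel's inequality gives
$$\|G\|_F^2\le k^{-2}\sum p_ip_jg'(z_{ij})^2=\tilde O(k^{-2}).$$
Since $\mathbb E_p|Gu_l|^2=\|G\|_F^2/k$, the first two claims follow. The linear part contributes $-\sum p_ip_jz_{ij}g'(z_{ij})$ to $k\,\mathbb E_pR_l$.

For the remaining terms, put
$$m_{ij}=z_{ij}^2\mathbf 1\{|z_{ij}|\le K\},\qquad \ell_i=1-\sum_lp_lm_{il}\le P_{ii}+Y_i/K^2.$$
The hypothesis gives $\sum_ip_iP_{ii}(1+Y_i)\le C\varepsilon(1+Y)$.

If $i\ne j$ and $|z_{ij}|\le K$, the sum of $p_lz_{il}^2$ over tame triples is at least $1-\ell_i-\ell_j$. Indeed, $m_{il}\le kc_{jl}^2$ whenever $l=j$ or $|z_{jl}|>K$. The first term of (9) therefore contributes at least
$$2\sum p_ip_j\tilde g(z_{ij})-12L^2Y/K^2-4\sum p_iy_i\ell_i.$$
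Together with the linear part, this is at least $-2y-C\varepsilon(1+Y)$.

For the second term, let $W=\{i:Y_i\le L\}$, so that $p(W^c)\le Y/L$. Welch's inequality, $k\sum x_ix_jc_{ij}^2\ge(\sum x_i)^2$, followed by Jensen's inequality gives
$$\sum_lp_l\sum_{i,j\in W}p_ip_j\,kc_{ij}^2\,m_{il}m_{jl}\ge\Big(\sum_{i\in W}p_i(1-\ell_i)\Big)^2\ge1-C\varepsilon(1+Y).$$
We have $\sum_lp_lm_{il}m_{jl}\le\sqrt{Y_iY_j}$. Thus the terms with $i=j$ total at most $\sum p_iP_{ii}Y_i$, and those with $|z_{ij}|>L$ total at most $Y/L$. All other nonzero terms are tame and have $g''(z_{ij})/2=6z_{ij}^2$. The second term of (9) therefore contributes at least $6-C\varepsilon(1+Y)$. ∎

*Proof of Proposition 1:* Put $h=1-b$ and
$$\chi(y)=\tfrac12\left(3-y+\sqrt{(3-y)^2+L^{-2}}\right),\qquad \Lambda(P)=b^ke^{\chi(y)/16}+\frac1k.$$
We claim that, for small $\varepsilon$,
$$\sum_l\sqrt{p_l/N}\,\Lambda(P/l)\le\left(1-\frac1{4k}+\frac{C\varepsilon}k\right)\Lambda(P). \tag{10}$$

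First suppose $h\le L/k$, and let $J=\{i:|\sqrt{Np_i}-1|\le k^{-1/8}\}$. Because $\sum(\sqrt{p_i}-N^{-1/2})^2=2h$, both $p(J^c)$ and $q(J^c)$ are $\tilde O(k^{-3/4})$. On $J$ we have $q_i/p_i=1+O(k^{-1/8})$. Lemma 2 applies, and
$$\mathbb E_qR_l=\mathbb E_pR_l+\tilde O(k^{-9/8}),\qquad \mathbb E_qR_l^2=\tilde O(k^{-7/4}).$$
With $\zeta=-\chi'(y)\in[0,1]$, a contraction increases $\chi(y)$ by at most $-\zeta R_l+LR_l^2+C/(kL)$. This includes the change in $L$. In Lemma 1, use
$$k^2\sum_{i\ne l}q_ic_{il}^4\ge\sum_{i\in J}q_iz_{il}^2\min(z_{il}^2,K^2).$$
The right side is at most $2K^2$, and its $q$-mean is at least $Y-\tilde O(k^{-1/8})$. Expanding the exponential shows that the first term of $\Lambda$ is multiplied by at most
$$1+\frac1k\left[\frac{1-Y}8-\frac{\zeta(3-y)}8+C\varepsilon(1+Y)\right].$$
Now $\zeta(3-y)\ge(3-y)_+-1/L$. The bracket is therefore at most
$$-\tfrac14-\tfrac18\big(Y-\min(y,3)\big)+C\varepsilon(1+Y)\le-\tfrac14+4C\varepsilon,$$
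because $Y\ge y$ and $C\varepsilon\le1/8$. If instead $h>L/k$, Lemma 1 bounds the contribution of the first term of $\Lambda$ by $Cb^k\le k^{-3}$.

The second term of $\Lambda$ contributes $b/(k-1)$. If $h\ge2/k$, this is at most $(1-1/k)/k$, which leaves room for the $k^{-3}$. If $h<2/k$, its excess is $O(k^{-2})$, while $\Lambda\ge e^{-3}$. This proves (10).

Iterate (5) and (10) down to rank $k_0=\lfloor k^{1/4}\rfloor$. At that rank, (3) and (7) give $f\le(1+o(1))e^{1/4}(2/(\pi k_0))^{1/4}\Lambda$. The factors in (10) multiply to at most $(k_0/k)^{1/4}e^{C\alpha+o(1)}$, because $\sum1/(j\log^2j)$ converges. The proposition follows from (3). ∎

## III. A SPECTRAL FORMULA FOR DIFFUSE PROJECTIONS

In this section, we compute the total path weight while the dimension ratio falls by a fixed factor. We then join this computation to Proposition 1.

### A. Statement

Call $P$ *$\epsilon$-diffuse* if every entry of $P-\alpha I$ has magnitude at most $\epsilon\alpha$. Assume $\alpha\le1/2$, and put
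$$\nu=\alpha(1-\alpha),\qquad \xi_i=\frac{P_{ii}-\alpha}{\sqrt\nu},\qquad \Gamma_{ij}=\frac{P_{ij}^2}\nu\ \ (i\ne j),\qquad \Gamma_{ii}=0.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma$. Write $T_j=\operatorname{tr}\Gamma^j$ and $M=T_2+|\xi|^2$.

For $\epsilon$-diffuse $P$, the row sums of $\Gamma$ are $1+O(\epsilon)$. The entrywise square of $P$ is positive semidefinite. Hence
$$\lambda_1=\|\Gamma\|=1+O(\epsilon),\qquad \lambda_i\ge-\frac\alpha{1-\alpha}-O(\epsilon). \tag{11}$$
Define
$$\psi(x)=\frac12\log\frac{1-x}{1-x/2}+\frac x4+\frac{x^2}8,$$
$$\Psi_\tau(P)=\exp\left(\frac\tau4+\frac{\tau^2}8+\sum_{i\ge2}\psi(\tau\lambda_i)-\frac\tau4\,\xi^T(2I-\tau\Gamma)^{-1}\xi\right).$$

**Theorem 2.** *Consider a sequence of $d^{-1/5}$-diffuse $D\times D$ projections $P$ of rank $d\to\infty$, with $2d\le D\le d^2$.*

*(a) If $t<d$ and $\tau=1-\frac{1-t/d}{1-t/D}$ has a limit in $(0,1)$, then*
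$$f_t(P)=(1-\tau)^{1/4}\,\Psi_\tau(P)+o(1).$$

*(b) The content satisfies*
$$\limsup_{d\to\infty}\frac{f(P)}{\bar F(D,d)}\le\limsup_{\tau\uparrow1}\ \limsup_{d\to\infty}\Psi_\tau(P).$$

We first record the shape of $\psi$. The function
$$r(x)=\frac{\psi'(x)}x=\frac14\left(1-\frac2{1-x}+\frac1{2-x}\right)$$
is concave and decreasing for $x<1$. So is $\psi(x)/x^2=\int_0^1s\,r(sx)\,ds$. Put
$$\psi_*=\psi(-1)=\tfrac12\log\tfrac43-\tfrac18=0.0188\ldots,\qquad \beta=\tfrac1{12}-2\psi_*>\psi_*.$$
The tangent to $\psi(x)/x^2$ at $-1$ gives
$$\psi(x)\le x^2[\psi_*-\beta(1+x)]\le-\psi_*x^3\qquad(-1\le x<1). \tag{12}$$
The entries of $\Gamma$ are nonnegative, so $T_3\ge0$. For $\tau\lambda_1<1$, (12) therefore yields
$$\Psi_\tau(P)\le e^{3/8+\psi_*}=\frac2{\sqrt3}e^{1/4}. \tag{13}$$
The first inequality in (12) also shows that $\Psi_\tau\to0$ as $M\to\infty$, when $\tau$ is bounded away from zero.

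### B. One Contraction

Draw $l$ from $p$, and let $\Delta$ denote the change under $P\mapsto P/l$. Put $\delta=(1-\alpha)/k$ and $\rho=\sqrt{(1-\alpha)/\alpha}$, so that $\rho^2/N=\delta$. Call a random variable $X$ *quiet* if $|X|\le C\epsilon M$ and $\mathbb EX^2\le C\epsilon M^2/k$.

**Lemma 3.** *Let $\phi,a$ be real power series with radii of convergence greater than one, and let $\phi(0)=\phi'(0)=0$. If $P$ is $\epsilon$-diffuse and $\epsilon$ is small, then, up to errors $O(\epsilon M/k)$,*
$$\mathbb E\,\Delta\operatorname{tr}\phi(\Gamma)=\delta\left[\operatorname{tr}(\Gamma^2-\Gamma)\phi'(\Gamma)+2\phi''(0)T_3\right],$$
$$\mathbb E\,\Delta\big(\xi^Ta(\Gamma)\xi\big)=\delta\left[\xi^T\big((\Gamma^2-\Gamma)a'(\Gamma)-a(\Gamma)\big)\xi+\operatorname{tr}\Gamma^2a(\Gamma)-a(1)\right].$$
*Both $\Delta\operatorname{tr}\phi(\Gamma)$ and $\Delta(\xi^Ta(\Gamma)\xi)+2\rho(\Gamma a(\Gamma)\xi)_l$ are quiet. The constants depend only on a common radius greater than one and on bounds for $\phi,a$ on that disk.*

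*Proof:* We treat $T_j$ for $j\ge2$ and $S_j=\xi^T\Gamma^j\xi$ for $j\ge0$. The constants below are $O(j^C(1+C\epsilon)^j)$, so the results can be summed. The columns $\Gamma_l$ satisfy $c/N\le|\Gamma_l|^2\le C\epsilon^2\alpha$. In particular, $1/k\le C\epsilon^2$. We split a contraction into three operations.

*1) Update.* Let $w_i=P_{il}/\sqrt{P_{ll}}$ for $i\ne l$, and $w_l=0$. Put $W=\operatorname{diag}(w)$ and $\hat w=(w_i^2)_i=\nu\Gamma_l/P_{ll}$. Let $P^\circ$ be the off-diagonal part of $P$, so that $\|P^\circ\|\le1$. Keeping the index $l$ and the normalization $\nu$ for now, we replace $\Gamma,\xi$ by $\tilde\Gamma=\Gamma+E$ and $\tilde\xi=\xi+\eta$, where
$$E=\frac{-2WP^\circ W+\hat w\hat w^T-W^4}\nu,\qquad \eta=\frac1{\sqrt\nu}\left(\frac{1-\alpha}{N-1}\mathbf 1-\hat w\right).$$
We have $|w|\le1$, $w_i^2\le C\epsilon^2\alpha$, and
$$\mathbb Eww^T=\frac{(P^\circ)^2}k,\qquad \frac{\mathbb E\hat w\hat w^T}\nu=\frac\nu k\sum_l\frac{\Gamma_l\Gamma_l^T}{P_{ll}}.$$
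The entries of $(P^\circ)^2$ are $P_{ij}(1-P_{ii}-P_{jj})$ off the diagonal and $P_{ii}-P_{ii}^2$ on it. Consequently,
$$\mathbb EE=-\frac{2(1-2\alpha)}k\Gamma+\delta\Gamma^2+E_0,\qquad \mathbb E\eta=-\frac{1-2\alpha}k\xi+\eta_0, \tag{14}$$
where $\|E_0\|\le C\epsilon/k$ and $\|E_0\|_F+|\eta_0|\le C\epsilon\sqrt M/k$. Directly from the definitions,
$$\|E\|\le C\epsilon^2,\qquad \|E\|_F^2+|\eta|^2\le C|\Gamma_l|^2/\alpha,\qquad |\eta+\rho(\Gamma_l-\mathbf 1/N)|\le C\epsilon|\Gamma_l|/\sqrt\alpha. \tag{15}$$
Here $|\Gamma_l|^2/\alpha$ is at most $C\epsilon^2$ and has mean $O(M/k)$.

For any matrix $G$ independent of $l$,
$$\mathbb E\|EG\|_F^2\le C\epsilon^2\|G\|_F^2/k,\qquad \mathbb E(\operatorname{tr}GE)^2\le C\epsilon^2\|G\|_F^2/k. \tag{16}$$
For the term $WP^\circ W$, the first bound uses $\mathbb Ew_i^2\le2\alpha/k$. The second uses $\operatorname{tr}(GWP^\circ W)=w^T(G\circ P^\circ)w$, where $\circ$ is the entrywise product, together with $\|G\circ P^\circ\|_F\le\epsilon\alpha\|G\|_F$ and $\mathbb Eww^T\preceq I/k$. The terms $\hat w\hat w^T$ and $W^4$ satisfy (16) because $|\hat w|^2\le C\epsilon^2\alpha$, $\mathbb E\hat w\hat w^T\preceq CI/N$, and $\|W\|^2\le C\epsilon^2\alpha$.

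Now expand $\operatorname{tr}\tilde\Gamma^j$ and $\tilde\xi^T\tilde\Gamma^j\tilde\xi$, and consider the terms with at least two increments.

- In a trace with $j\ge3$, such a term is bounded by $C\|E\Gamma\|_F\|E\|_F$ or by $C\|E\|\|E\|_F^2$.
- In a quadratic form, apply Cauchy–Schwarz at the first and last increments. Each end is $\eta$ or a vector $E\Gamma^i\xi$.

By (15) and (16), these terms are quiet and have mean $O(\epsilon M/k)$, except that two have larger means. Up to the same error, those means are
$$\mathbb E\operatorname{tr}E^2=\frac4\nu\mathbb E\,\hat w^T\Gamma\hat w=4\delta T_3,\qquad \mathbb E\,\eta^T\Gamma^j\eta=\delta(T_{j+2}-1).$$
The last equality uses $|\Gamma\mathbf 1-\mathbf 1|\le C\epsilon\sqrt N$.

The means of the linear terms follow from (14). Those containing $E$ are quiet by (15) and (16). Since $\xi\perp\mathbf 1$, (15) shows that $2\eta^T\Gamma^j\xi+2\rho(\Gamma^{j+1}\xi)_l$ is quiet.

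*2) Deletion.* Removing $l$ inserts $I-e_le_l^T$ at the $j$ junctions of the trace and the $j+1$ junctions of the quadratic form. Row $l$ of $\tilde\Gamma$ is still $\Gamma_l^T$. Hence $\tilde\Gamma_{ll}=0$, and
$$(\tilde\Gamma^i)_{ll}=(\Gamma^i)_{ll}+O(\epsilon|\Gamma_l|^2)=O(|\Gamma_l|^2)\qquad(i\ge2).$$
Similarly, $(\tilde\Gamma^i\tilde\xi)_l$ is $O(\epsilon\sqrt M)$, and its difference from $(\Gamma^i\xi)_l$ has mean square $O(\epsilon^2M/k)$. Single insertions are therefore quiet. Their means are $-jT_j/N$ and $-(j+1)S_j/N$, up to $O(\epsilon M/k)$. Each further insertion gains a factor $O(\epsilon^2)$.

*3) Normalization.* Changing $\nu$ to its new value multiplies $T_j$ and $S_j$ by the $j$th and $(j+1)$th powers, respectively, of $1+(1-2\alpha)/k+O(k^{-2})$.

Adding the three operations gives the means
$$\delta\left[j(T_{j+1}-T_j)+4T_3\mathbf 1\{j=2\}\right],\qquad \delta\left[jS_{j+1}-(j+1)S_j+T_{j+2}-1\right].$$
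These are the stated formulas. ∎

### C. Intrinsic Volumes

We now prove Theorem 2(a). Run $t$ contractions under $\mu$, starting from ratio $\alpha_0=d/D$. Measure time by $\theta=\log(\alpha_0/\alpha)$. One step takes time $\delta+O(k^{-2})$, and the final time is $\Theta=-\log(1-\tau)$. Throughout, $k\ge e^{-\Theta}d/2$. Constants in this subsection may depend on $\Theta$.

*1) Diffuseness persists.* Stop when some $|P_{ii}-\alpha|$ exceeds $d^{-1/7}\alpha$ or some off-diagonal entry exceeds $d^{-1/6}\alpha$ in magnitude. Let $n=150$ and $X=\sum_{i\ne j}P_{ij}^n$. Expand $(P_{ij}-w_iw_j)^n$. The linear terms have total mean $O(X/k)$. For $2\le s\le n$ and distinct $i,j,l$,
$$|P_{ij}|^{n-s}|w_iw_j|^s\le C(P_{ij}^n+P_{il}^n)P_{jl}^2/\alpha^2.$$
Summing with $p_l\le2\alpha/k$ gives $\mathbb E\Delta X\le CX/k$. By the maximal inequality for nonnegative supermartingales, an off-diagonal failure has probability at most $CD^2d^{-n/30}=o(1)$.

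The increments $\sqrt\nu\,\eta_i$ of $P_{ii}-\alpha$ have size $O(d^{-1/3}\alpha)$, second moment $O(d^{-1/3}\alpha^2/k)$, and mean $O(|P_{ii}-\alpha|/k+N^{-2})$. Freedman's inequality [18] says that a martingale with increments bounded by $u$ and total conditional variance at most $v$ deviates by $x$ with probability at most $2e^{-x^2/(2v+2ux)}$. A union bound and Gronwall's inequality give $|P_{ii}-\alpha|\le Cd^{-1/6}\alpha\log d$ for all $i$ and all times, with probability $1-o(1)$. Thus the whole path is $\epsilon$-diffuse, with $\epsilon=d^{-1/7}$, with probability $1-o(1)$.

Lemma 3 gives $\mathbb E\Delta M\le CM/k$. Hence $\max M/M_0$ is bounded in probability, where $M_0$ is the initial value. Passing to subsequences, we may assume that $M_0$ is bounded or tends to infinity.

*2) The case $M_0\to\infty$.* By Lemma 3, the martingale parts of $T_2$ and $|\xi|^2$ are $o(M_0)$ in probability. Up to $o(M_0)$, their drifts per unit time are $6T_3-2T_2\ge-9T_2$ and $T_2-|\xi|^2$. Therefore $|\xi|^2\ge cM_0$ throughout $[\Theta/2,\Theta]$, with probability $1-o(1)$. Also,
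$$b=\frac1N\sum_l\sqrt{1+\rho\xi_l}=1-(1+O(\epsilon))\frac{\delta|\xi|^2}8. \tag{17}$$
By (6), these paths have total weight $o(1)$. So do the others, since their probability is $o(1)$. Both $f_t$ and $\Psi_\tau$ tend to zero.

*3) The case of bounded $M_0$.* Stop also when $M>\epsilon^{-1/4}$, an event of probability $o(1)$. Along the path, let $\tau=1-e^{\theta-\Theta}$ decrease to zero, and put
$$\phi(\lambda)=\psi(\tau\lambda),\qquad a(\lambda)=\frac\tau{8-4\tau\lambda},\qquad \gamma(\tau)=\tfrac12\log(1-\tau/2)-\tfrac14\log(1-\tau),$$
$$\Phi=\operatorname{tr}\phi(\Gamma)-\xi^Ta(\Gamma)\xi+\gamma(\tau).$$
Initially $e^\Phi=(1-\tau)^{1/4}\Psi_\tau+o(1)$, by (11). At the final time, $\Phi=0$. By (13), $\Phi$ is bounded above.

Since $\sqrt{p_l/N}=p_l(1+\rho\xi_l)^{-1/2}$ and $\Delta\Phi=o(1)$, Taylor expansion gives
$$\sum_l\sqrt{p_l/N}\,e^{\Delta\Phi}=b+\mathbb E\Delta\Phi+\tfrac12\mathbb E(\Delta\Phi)^2-\tfrac12\mathbb E[\rho\xi_l\Delta\Phi]+o(1/k).$$
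Write $\partial=(\lambda^2-\lambda)\partial_\lambda-(1-\tau)\partial_\tau$. By Lemma 3 and (17), the right side is
$$1+\delta\left[\xi^TI_1(\Gamma)\xi+\operatorname{tr}I_2(\Gamma)+I_3\right]+o(1/k),$$
where
$$I_1=-\partial a+(1-\lambda)a+2\lambda^2a^2-\tfrac18,\qquad I_2=\partial\phi-\tfrac14\tau^2\lambda^3-\lambda^2a,\qquad I_3=a(1)-(1-\tau)\gamma'.$$
All three vanish identically.

- For $I_1$, substitute $1/a=8/\tau-4\lambda$ and $\partial(1/a)=8(1-\tau)/\tau^2+4\lambda(1-\lambda)$.
- For $I_2$, use $\partial(\tau\lambda)=-\lambda(1-\tau\lambda)$ and $-(1-x)\psi'(x)=x^2/4+x/(8-4x)$.
- For $I_3$, differentiate $\gamma$.

The weighted sum of $e^\Phi$ over stopped paths is therefore $1+o(1)$ times its initial value. Paths that fail contribute $o(1)$ both to this sum and to $f_t$. This proves (a). ∎

### D. Content

We next prove Theorem 2(b). Fix a large $\Theta$ and choose $t$ accordingly. Proposition 1 then applies at every endpoint, and by (3) the final dimensions satisfy
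$$\bar F(N,k)\sim(1-\tau)^{-1/4}\bar F(D,d). \tag{18}$$
In particular, $f/\bar F$ is bounded at the endpoints. If $M_0\to\infty$, then $f_t\to0$, and hence $f(P)/\bar F(D,d)\to0$.

Suppose that $M_0$ is bounded. We show that, with probability $1-o(1)$, the endpoint satisfies
$$y\ge3-Ce^{-\Theta},\qquad |\xi|^2\ge2-C(1+\Theta)e^{-\Theta}. \tag{19}$$
Here and below, $C$ may depend on the bound for $M_0$ but not on $\Theta$. We stop as in the previous subsection. A dot denotes drift per unit time, up to $o(1)$. The martingale parts of the traces and of $\sum R_l$ tend to zero in probability, by Lemmas 2 and 3.

First, $\dot T_4=4(T_5-T_4)\le0$ and $\dot T_2=6T_3-2T_2\le9T_4-T_2$. Thus $T_2\le C$ throughout. Since $Y\le2T_2$ and $\alpha\le e^{-\theta}$, Lemma 2 bounds the increments of $y$ below by variables with drift at least $6-2y-Ce^{-\theta}$. Integration gives the first part of (19).

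For the second part, fix an even $n$ and put
$$\pi(\lambda)=(1-\lambda^2)^n,\qquad T=\operatorname{tr}\Gamma^2\pi(\Gamma),\qquad S=\xi^T\pi(\Gamma)\xi\le|\xi|^2.$$
By (11), $T_3\ge1-2\alpha T_2-o(1)$. Also, $(\lambda^2-\lambda)\pi'(\lambda)\ge0$ on $[-1,1]$. Lemma 3 gives
$$\dot T\ge4-2T-Ce^{-\theta},\qquad \dot S\ge T-S,$$
with $C$ independent of $n$. Hence $T\ge2-Ce^{-\theta}$. At the end, $S\ge2-C(1+\Theta)e^{-\Theta}$, apart from its martingale part.

On $[-1,1]$ we have $\lambda^2\pi(\lambda)^2\le1/(2n)$. Since $\mathbb EM$ is bounded for fixed $\Theta$, that martingale has variance $O_\Theta(1/n)+o(1)$. As $n$ is arbitrary, (19) follows.

By (17), (19) and Proposition 1, the endpoint has $f/\bar F\le1+C(1+\Theta)e^{-\Theta}+o(1)$, except on paths of total weight $o(1)$. Summing over paths and using (18) and part (a),
$$f(P)/\bar F(D,d)\le\big(1+C(1+\Theta)e^{-\Theta}\big)\Psi_\tau(P)+o(1).$$
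Letting $\Theta\to\infty$ proves (b). ∎

## IV. EXAMPLES AND RESULTS

In this section, we prove Theorem 1. We first reduce the maximization to diffuse projections, and then give the matching constructions.

### A. Upper Bounds

Suppose that $d/D$ has a positive limit, and let $P$ maximize $f$. Conditioning the law $\det P_S$ on $i\in S$ gives the law associated with $P/i$. Conditioning on $i\notin S$ gives that of $I-(I-P)/i$.

Among all projections obtained by conditioning on some number $s\ge0$ of indices, choose $P'$ to maximize
$$f(P')\exp(-s\,d^{-9/10}).$$
Then $f(P')\ge f(P)$. Since $f(P')\le1$ and $f(P)\ge cd^{-1/4}$, we have $s=O(d^{9/10}\log d)$. The limiting dimension ratio and the asymptotic value of $\bar F$ are therefore unchanged.

Now condition $P'$ on two further indices $i,j$. Then $f(P')$ is a weighted sum of the values of $f$ at the resulting projections. The weights sum to the Bhattacharyya coefficient of the laws of $S\cap\{i,j\}$ under $P'$ and under the uniform law.

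By maximality, this coefficient is at least $\exp(-2d^{-9/10})$. The two laws are thus within $O(d^{-9/20})$ in total variation. With $\alpha'$ the ratio of $P'$,
$$P'_{ii}=\alpha'+O(d^{-9/20}),\qquad P'_{ii}P'_{jj}-P'^2_{ij}=\alpha'^2+O(d^{-9/20}).$$
Every entry of $P'-\alpha'I$ is consequently $O(d^{-9/40})=o(d^{-1/5})$. Theorem 2(b) applies to $P'$, after complementation if $\alpha'>1/2$. Inequality (13) gives the upper bound in Theorem 1(a).

If the limiting ratio is at most $3/8$, then (11) gives $\tau\lambda_i\ge-3/5$ eventually. Now
$$\psi(-3/5)=\tfrac12\log\tfrac{16}{13}-\tfrac{21}{200}<0,$$
and $\psi(x)/x^2$ is decreasing. Hence every $\psi(\tau\lambda_i)\le0$, so $\Psi_\tau\le e^{3/8}$. This is the upper bound in (b).

If $d/D\to0$, use $F(D,d)\le F(md,d)$ for a fixed integer $m\ge3$. By (3), $\limsup R\le e^{3/8}(1-1/m)^{-1/4}$. Let $m\to\infty$. Subsequences now cover all cases of both upper bounds.

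For an equiangular tight frame,
$$\xi=0,\qquad \Gamma=(\mathbf 1\mathbf 1^T-I)/(D-1),\qquad |c_{ij}|\le d^{-1/2}.$$
The matrices $u_iu_i^T$ have a nonsingular Gram matrix, so $D\le d^2$. Since $\sum_{i\ge2}\lambda_i^2=1/(D-1)$ and $\psi(x)=O(x^2)$ near zero, Theorem 2(b) gives the bound in (c).

### B. Constructions

We use three families of $N\times N$ projections of rank $n$. Each has $\xi=0$ and is $n^{-1/2}$-diffuse. Recall that a Hadamard matrix of order $s+1$ exists for every prime $s\equiv3\pmod4$ [13].

*1) Ratio $1/2$.* For a Hadamard matrix $\mathbf H$ of order $n$, project onto the graph of $\mathbf H/\sqrt n$:
$$P=\frac12\begin{bmatrix}I&\mathbf H^T/\sqrt n\\ \mathbf H/\sqrt n&I\end{bmatrix}.$$
The nonzero eigenvalues of $\Gamma$ are $1$ and $-1$. Thus
$$\Psi_\tau=\exp\big(\tau/4+\tau^2/8+\psi(-\tau)\big).$$

*2) Ratio $1/3$.* For a prime $s\equiv7\pmod{12}$, there is a Steiner triple system on $v=2s+1$ points. Combined with a Hadamard matrix of order $s+1$, it gives a real equiangular tight frame with $n=vs/3$ and $N=v(s+1)$ [14]. Here $\Psi_\tau\to e^{\tau/4+\tau^2/8}$.

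*3) Vanishing ratio.* For a prime $s\equiv3\pmod4$, index $n=s^2+s+1$ coordinates by the points of a projective plane. On each line, place the orthonormal basis given by a Hadamard matrix of order $s+1$.

Every point lies on $s+1$ lines. After division by $\sqrt{s+1}$, these $N=n(s+1)\ge n^{3/2}$ vectors are therefore the rows of a Stiefel matrix. Cosines are zero within a line and $\pm1/(s+1)$ between lines. Hence $\sum_{i\ge2}\lambda_i^2=1/(n-1)$, and again $\Psi_\tau\to e^{\tau/4+\tau^2/8}$.

By the prime number theorem for arithmetic progressions, consecutive ranks in each family have ratio tending to one. Let $d/D\to\alpha\in\{1/2,1/3,0\}$, with $D\le d^{3/2}$ in the last case. Fix $\sigma\in(0,1)$ and choose a member of the corresponding family with $n\sim d/\sigma$. Then $N\ge D$ eventually. Monotonicity, (3), (4) and Theorem 2(a) give
$$\frac{F(D,d)}{\bar F(D,d)}\ge\frac{f_d(P)\bar F(n,d)}{\bar F(D,d)}=\left(\frac{1-\alpha}{1-\sigma\alpha}\right)^{1/4}\Psi_\tau(P)+o(1),\qquad \tau\to1-\frac{1-\sigma}{1-\sigma\alpha}.$$
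Let $\sigma\uparrow1$. The first family gives $e^{3/8+\psi_*}=2e^{1/4}/\sqrt3$, and the other two give $e^{3/8}$. This completes the proof of Theorem 1. ∎

The gain of the first family over equiangular frames comes entirely from the eigenvalue $-1$. Its matrix $\Gamma$ is bipartite, so the inequality $T_3\ge0$ used in (13) holds with equality.

### C. Classifier Complexity and Sensor Networks

Theorem 1 and (3) give the exact asymptotic factor by which the content bound used in [1] can be lowered:
$$\frac{B(2d,d)}{V(2d,d)}\sim\sqrt{\frac38}\left(\frac e2\right)^{d/2},$$
$$\frac{B(D,d)}{V(D,d)}\sim e^{-1/8}\prod_{j=0}^{d-1}\left(1-\frac jD\right)^{-1/2}\qquad(d/D\to0,\ D\le d^{3/2}).$$

The content itself cannot be removed from the entropy estimate. A maximal $3\epsilon$-separated set $X\subset Z$ has at least $\operatorname{vol}(Z)/(\omega_d(3\epsilon)^d)$ points. For nonempty $X'\subset X$ and a fixed small $r$, the function $\operatorname{dist}(\cdot,X')-r$ is a signed distance function. Any two of these differ by at least $3\epsilon$ somewhere. Hence the base-two $\epsilon$-entropy of the class $\mathcal F_Z$ in [1] satisfies
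$$H_\epsilon(\mathcal F_Z)\ge\frac{\operatorname{vol}(Z)}{\omega_d(3\epsilon)^d}-1.$$
The sharp constants of Theorem 1 concern the content. We do not claim that the remaining dimension-dependent factor here is sharp.

In the parallel architecture of [1], the overall matrix is block diagonal, so the largest content is $\prod_iV(D_i,d_i)$. Suppose that a fixed number $m$ of sensors each reduce $2d$ measurements to $d$. By (2), the ratio of this maximum to the unconstrained maximum is asymptotic to
$$\sqrt m\left(e^{1/4}\sqrt{\frac8{3\pi d}}\right)^{m-1}.$$

## V. CONCLUSION

We have determined the best asymptotic constant comparing the largest projection of a cube with its mean projection. It is $2e^{1/4}/\sqrt3$, and it is approached at half dimension by slight random compressions of Hadamard subspaces. For dimension ratios up to $3/8$, the bound improves to $e^{3/8}$, and we have shown that this is attained in two regimes.

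The exact limit at ratios between $3/8$ and $1/2$ is not determined here. We have also not shown that $e^{3/8}$ is attained at every smaller ratio, nor treated attainment for $D$ between $d^{3/2}$ and order $d^2$.
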